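\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\let\emptyset=\varnothing
\newcommand{\D}{\mathcal{D}}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\Set}[1]{\mathit{Set}({#1})}
\newcommand{\sat}[2]{\mathit{sat}({#1},{#2})}
\newcommand{\step}{\Longrightarrow_r}
\newcommand{\ctau}{\overline{\tau}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Payet--Mesnard Non-Termination Criterion
for Binary Constraint Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary CLP clause can often be shown to loop by setting aside argument
positions that are neutral for derivations. Payet and Mesnard define neutrality
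operationally (DN) and by two first-order formulas (DNlog). They prove that DN,
together with a subsumption test, yields an infinite derivation; that DNlog
implies DN in every constraint domain; and that DN implies DNlog when every
single atom over the domain can be described exactly by a query. We give a short,
self-contained proof of these three results. A derivation step computes the image
of a set under a relation. In these terms DN and DNlog are one condition, imposed
on the sets described by queries and on singletons respectively. The argument
also shows that DN and DNlog coincide for linear, and for polynomial, constraints
with integer coefficients over the reals, where the original hypothesis fails.
\end{abstract}

\section{Introduction}

Termination analysis of logic programs looks for queries whose derivations are
all finite. Non-termination analysis looks for queries that have an infinite one.
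An early static test of the second kind, for a single binary clause, appears
in~\cite{DBV89}; for imperative programs, a standard tool is the recurrent set
of~\cite{Gupta08}. The present paper is concerned with the test developed by
Payet and Mesnard for logic programs~\cite{PM06} and for constraint logic
programming (CLP)~\cite{PM04,PM05,PM09}.

That test starts from subsumption: a clause whose body is more general than its
head can be applied forever. It is strengthened by a \emph{filter}, which exempts
some argument positions from the comparison and asks only that they obey a given
constraint. The filter has to be neutral for derivations, and~\cite{PM09} gives
an operational definition of neutrality, DN, and a logical one, DNlog. The main
results of~\cite{PM09} are the following.
\begin{itemize}
\item If a filter is DN for a clause, and the body is more general than the head
  up to that filter, then the head loops (Theorem~4.19 there).
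\item DNlog implies DN (Theorem~4.27).
\item DN implies DNlog, provided that each atom with arguments in the domain is
  the only atom described by some query (Theorem~4.29).
\end{itemize}
The special case of filters that put no constraint on the exempted positions is
treated in~\cite{PM04}. The preliminary version~\cite{PM05} uses different
definitions and sketches the converse implication. The only complete proof of the
three results that we know of is in~\cite{PM09}. It goes through eight lemmas and
five propositions. Most of the work consists in transporting valuations among
renamed copies of the clause, and it is done separately for the existence of a
step, for the comparison of two resolvents, and for the converse.

Our contribution is a proof in which the two implications come from a single
observation. We first determine exactly which set a resolvent describes; this is
the only argument about renamed copies of a clause. It turns DN into a
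monotonicity condition on the sets described by queries, and DNlog is \emph{the
same condition on singletons}. So DNlog implies DN because every set is a union
of singletons, and DN implies DNlog as soon as singletons are described by
queries. The proof has three short lemmas and uses no result of~\cite{PM09}. As a
by-product, the converse extends to some domains in which most singletons are not
described by any query.

The ingredients are not new. Reading CLP clauses as transition relations, and
constrained atoms as sets of states, is standard~\cite{DP99}. Our
Lemma~\ref{lem-image} is a form of the folklore fact that resolution commutes
with taking ground instances, used for instance in~\cite{FG23}; special cases of
it occur in~\cite{PM05,PM09}. Passing from singletons to sets is the usual
lifting of a simulation~\cite{Milner71} to sets, in the style of the Hoare
preorder. The idea of testing DN on singleton queries is due to Payet and
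Mesnard~\cite{PM05,PM09}. So is the induction that produces the infinite
derivation, an abstract version of which is in~\cite{Payet23}.

Section~\ref{sec-prelim} fixes the notation and Section~\ref{sec-images}
describes derivation steps as images. Section~\ref{sec-filters} recalls filters
(Section~\ref{sec-def}), treats DN and the loop test (Section~\ref{sec-DN}),
treats DNlog (Section~\ref{sec-DNlog}), and ends with the converse
(Section~\ref{sec-converse}). Section~\ref{sec-conclusion} concludes. Complete
proofs are given in the two appendices.

As in~\cite{PM09}, \emph{all clauses are binary and all queries are atomic}.

\section{Preliminaries}\label{sec-prelim}

We work in the setting of~\cite{PM09}; see~\cite{JMMS98} for background. Let
$\Sigma$ be a first-order signature containing $=$, and let $\D$ be a
$\Sigma$-structure with domain $D$ in which $=$ is the identity. There are
infinitely many variables. A \emph{valuation} $v$ assigns an element of $D$ to
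each of them, and so a value $[t]_v$ to each term $t$. It is a \emph{solution} of
a formula $\phi$, written $\D\models_v\phi$, when it makes $\phi$ true. We write
$\D\models\phi$ when all valuations are solutions. A tilde marks a finite
sequence, and $\tilde s=\tilde t$ is the conjunction of the componentwise
equations. By a \emph{constraint} we mean a finite conjunction of atomic
$\Sigma$-formulas. The solver is assumed to be exact, so we speak directly of
satisfiability in $\D$.

An \emph{atom} $p(\tilde t)$ applies a program predicate symbol $p\notin\Sigma$
to terms. A \emph{query} $\query{A}{d}$ consists of an atom and a constraint. A
\emph{clause} $H\leftarrow c\diamond B$ consists of two atoms and a satisfiable
constraint.

Let $Q:=\query{p(\tilde u)}{d}$, and let
$p(\tilde s)\leftarrow c\diamond q(\tilde t)$ be a \emph{fresh copy} of a clause
$r$, that is, a renaming of $r$ with no variable in common with $Q$. If
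$\tilde s=\tilde u\land c\land d$ is satisfiable, this copy yields the
\emph{derivation step}
\[Q\step\query{q(\tilde t)}{\tilde s=\tilde u\land c\land d}\;.\]
A query \emph{loops} with respect to $\{r\}$ when it starts an infinite sequence
of such steps in which each copy of $r$ uses only variables not seen before.

\section{Derivation Steps as Images}\label{sec-images}

In this section we replace queries by sets and clauses by relations.

\subsection{Sets Described by Queries}

A \emph{point} is an expression $p(e_1,\dots,e_n)$, where $p$ is a program
predicate symbol of arity $n$ and $e_1,\dots,e_n\in D$. Points are denoted by $a$
and $b$. A valuation $v$ sends the atom $A:=p(\tilde t)$ to the point
$[A]_v:=p([\tilde t]_v)$.

\begin{definition}[Described Set]
The query $\query{A}{d}$ \emph{describes} the set
$\Set{\query{A}{d}}:=\{[A]_v\mid\D\models_v d\}$. A set of points is
\emph{described} when some query describes it.
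\end{definition}

\subsection{The Image of a Set}

\begin{definition}[Image]
Let $r:=H\leftarrow c\diamond B$. We write $a\to_r b$ when $a=[H]_v$ and
$b=[B]_v$ for some solution $v$ of $c$. The \emph{image} of a set $S$ of points
is $r(S):=\{b\mid a\to_r b\text{ for some }a\in S\}$.
\end{definition}

Renaming the variables of $r$ does not change $\to_r$. Directly from the
definitions, and because $c$ is satisfiable,
\begin{equation}\label{eq-range}
r(\Set{\query{H}{c}})=\Set{\query{B}{c}}
=\{b\mid a\to_r b\text{ for some }a\}\neq\emptyset\;.
\end{equation}

\begin{example}\label{ex-running}
Over the rationals, let $r$ be the following variation on Example~4.1
of~\cite{PM09}:
\[p(X_1,X_2)\leftarrow X_1\geq0\land X_2\geq1\land Y_1=X_1-1\land Y_2=X_2+1
\diamond p(Y_1,Y_2)\;.\]
Its head, with its constraint, describes
$S_0:=\{p(x_1,x_2)\mid x_1\geq0,\ x_2\geq1\}$. The image of this set is
$r(S_0)=\{p(y_1,y_2)\mid y_1\geq-1,\ y_2\geq2\}$.
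\end{example}

The next lemma is all that we need to know about derivation steps.

\begin{lemma}[Image]\label{lem-image}
Let $Q$ be a query and $r$ a clause. If $r(\Set{Q})$ is empty, then $Q$ has no
step with $r$. Otherwise every fresh copy of $r$ yields a step $Q\step Q_1$, and
$\Set{Q_1}=r(\Set{Q})$.
\end{lemma}

The reason is that the query and the copy have no variable in common, so their
solutions can be chosen separately. Only the equation $\tilde s=\tilde u$ links
them.

\section{Neutrality Using Images}\label{sec-filters}

The notions of filter, DN and DNlog below are those of~\cite{PM09}. We translate
each of them into the language of Section~\ref{sec-images}.

\subsection{Filters}\label{sec-def}

Let $\tau$ select a set $\tau(p)$ of argument positions for each program
predicate symbol $p$, and let $\ctau$ select the remaining positions. We write
$\tilde t_{\tau(p)}$ for the subsequence of $\tilde t$ at the positions in
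$\tau(p)$. The \emph{projection} of an atom or point $p(\tilde t)$ is
$p(\tilde t)_\tau:=p_\tau(\tilde t_{\tau(p)})$, where $p_\tau$ is a new symbol
for each $p$. For queries, $\query{A}{d}_\tau:=\query{A_\tau}{d}$.

\begin{definition}[Filter]
A \emph{filter} is a pair $\Delta:=(\tau,\delta)$, where each $\delta(p)$ is a
query with predicate symbol $p_\tau$ and a satisfiable constraint. A query $Q$
with predicate symbol $p$ \emph{satisfies} $\Delta$ when
$\Set{Q_\tau}\subseteq\Set{\delta(p)}$. A query $Q'$ is \emph{$\Delta$-more
general than} $Q$ when $Q'$ satisfies $\Delta$ and
$\Set{Q_{\ctau}}\subseteq\Set{Q'_{\ctau}}$.
\end{definition}

From here on $\Delta:=(\tau,\delta)$ is an arbitrary filter. Let $G$ be the set
of points that it accepts: a point $a$ with predicate symbol $p$ is in $G$ when
$a_\tau\in\Set{\delta(p)}$. Let $\pi(a):=a_{\ctau}$ be the point $a$ with the
selected arguments erased. For sets of points, define
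\[S\sqsubseteq S'\quad\text{when}\quad
\pi(S)\subseteq\pi(S')\ \text{ and }\ S'\subseteq G\;.\]
Erasing arguments commutes with evaluating them, so
\begin{equation}\label{eq-dict}
\begin{aligned}
Q\text{ satisfies }\Delta&\iff\Set{Q}\subseteq G\;,\\
Q'\text{ is $\Delta$-more general than }Q&\iff\Set{Q}\sqsubseteq\Set{Q'}\;.
\end{aligned}
\end{equation}

\begin{example}[Example~\ref{ex-running} continued]\label{ex-filter}
Take $\tau(p):=\{2\}$ and $\delta(p):=\query{p_\tau(Z)}{Z\geq1}$. Then
$p(x_1,x_2)\in G$ means $x_2\geq1$, and $\pi$ keeps the first argument. We have
$S_0\sqsubseteq r(S_0)$, although $S_0\not\subseteq r(S_0)$.
\end{example}

Both forms of neutrality will be instances of the following one.

\begin{definition}[Neutral on a Family]
Let $\mathcal{C}$ be a family of sets of points. The filter $\Delta$ is
\emph{neutral on $\mathcal{C}$} for a clause $r$ when
\begin{itemize}
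\item[(N1)] $\pi(r(S))\subseteq\pi(r(S'))$ for all $S,S'\in\mathcal{C}$ with
  $S\sqsubseteq S'$, and
\item[(N2)] $b\in G$ whenever $a\to_r b$.
\end{itemize}
\end{definition}

Note that (N2) does not depend on $\mathcal{C}$.

\subsection{DN Filters: a Condition on Described Sets}\label{sec-DN}

\begin{definition}[DN]
The filter $\Delta$ is \emph{DN} for $r$ when every step $Q\step Q_1$ has two
properties. First, $Q_1$ satisfies $\Delta$. Second, every query $Q'$ that is
$\Delta$-more general than $Q$ has a step $Q'\step Q'_1$ with $Q'_1$
$\Delta$-more general than $Q_1$.
\end{definition}

\begin{lemma}\label{lem-DN}
$\Delta$ is DN for $r$ if and only if it is neutral on the described sets for
$r$.
\end{lemma}

The existence of the step from $Q'$ needs no separate argument: by (N1), the
image of $\Set{Q'}$ is non-empty as soon as the image of $\Set{Q}$ is. The loop
test follows at once.

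\begin{theorem}[Looping]\label{thm-loop}
Suppose that $\Delta$ is DN for $r:=H\leftarrow c\diamond B$ and that
$\query{B}{c}$ is $\Delta$-more general than $\query{H}{c}$. Then $\query{H}{c}$
loops with respect to $\{r\}$.
\end{theorem}

Informally, a query that is $\Delta$-more general than $\query{H}{c}$ always has
a step, and that step leads to another such query.

\subsection{DNlog Filters: the Same Condition on Singletons}\label{sec-DNlog}

As in~\cite{PM09}, DNlog is defined for clauses in the \emph{normal form}
$p(\tilde X)\leftarrow c\diamond q(\tilde Y)$, where all the variables listed in
$\tilde X,\tilde Y$ are distinct, and we assume this form from now on. Nothing is
lost: replacing $p(\tilde s)\leftarrow c\diamond q(\tilde t)$ by
$p(\tilde X)\leftarrow\tilde X=\tilde s\land\tilde Y=\tilde t\land c\diamond
q(\tilde Y)$, with new variables $\tilde X,\tilde Y$, preserves $\to_r$ and so,
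by Lemma~\ref{lem-DN}, the DN filters.

Let $L$ be the set of variables of $c$ outside $\tilde X,\tilde Y$. The formula
$\sat{\tilde s}{\delta(p)}$ is $\exists_W(\tilde s=\tilde t\land d)$, where
$\query{p_\tau(\tilde t)}{d}$ is a renaming of $\delta(p)$ with no variable in
common with $\tilde s$, and $W$ is its set of variables.

\begin{definition}[DNlog]
The filter $\Delta$ is \emph{DNlog} for
$r:=p(\tilde X)\leftarrow c\diamond q(\tilde Y)$ when
\begin{align}
\D&\models c\rightarrow\forall_{\tilde X_{\tau(p)}}
\big[\sat{\tilde X_{\tau(p)}}{\delta(p)}\rightarrow
\exists_{\tilde Y_{\tau(q)}}\exists_L\,c\big]\;,\label{eq-log1}\\
\D&\models c\rightarrow\sat{\tilde Y_{\tau(q)}}{\delta(q)}\;.\label{eq-log2}
\end{align}
\end{definition}

\begin{lemma}\label{lem-DNlog}
$\Delta$ is DNlog for $r$ if and only if it is neutral on the singletons for $r$.
\end{lemma}

Here~(\ref{eq-log1}) is (N1) for singletons, and~(\ref{eq-log2}) is (N2), written
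as formulas. Since the image of a set is the union of the images of its points,
(N1) passes from singletons to all sets. This gives the first implication.

\begin{theorem}[Correctness]\label{thm-correct}
If $\Delta$ is DNlog for $r$, then it is DN for $r$.
\end{theorem}

\begin{example}[Example~\ref{ex-filter} continued]
If $p(x_1,x_2)\to_r p(x_1-1,x_2+1)$ and $x_2'\geq1$, then
$p(x_1,x'_2)\to_r p(x_1-1,x'_2+1)$. So (N1) holds for singletons. Condition (N2)
holds because $x_2+1\geq1$. The filter is therefore DNlog, hence DN, and the head
of $r$ loops by Theorem~\ref{thm-loop}.
\end{example}

\subsection{When DN and DNlog Coincide}\label{sec-converse}

The converse can fail when there are too few described sets, as shown in
Example~4.28 of~\cite{PM09}. Here is a smaller example.

\begin{example}
Let $D:=\{0,1\}$, let $=$ be the only symbol of $\Sigma$, and let
$r:=p(X)\leftarrow X=Y\diamond q(Y)$. Take $\tau(p):=\{1\}$,
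$\tau(q):=\emptyset$ and a $\delta$ that accepts every point, so that (N2) holds.
The only non-empty described set with predicate symbol $p$ is $\{p(0),p(1)\}$, so
(N1) holds for described sets and the filter is DN. It is not DNlog:
$\{p(0)\}\sqsubseteq\{p(1)\}$, but the images $\{q(0)\}$ and $\{q(1)\}$ have
different projections under $\pi$.
\end{example}

\begin{theorem}[Completeness]\label{thm-complete}
Suppose that for every point $a$ there is a query $Q$ with $\Set{Q}=\{a\}$. If
$\Delta$ is DN for $r$, then it is DNlog for $r$.
\end{theorem}

This completes the three results of~\cite{PM09}. The proof of the last one uses
only the two singletons that occur in a would-be counterexample to (N1), which
suggests another sufficient condition. Call a value $e\in D$ \emph{nameable} when
$\{v(X)\mid\D\models_v d\}=\{e\}$ for some constraint $d$ and variable $X$.

\begin{corollary}\label{cor-nameable}
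Suppose that every satisfiable first-order $\Sigma$-formula has a solution that
gives nameable values to its free variables. Then $\Delta$ is DN for $r$ if and
only if it is DNlog for $r$.
\end{corollary}

\begin{example}
Let $\D$ be the reals with the symbols $0,1,+,-,<,\leq,=$, with or without
multiplication. Only countably many singletons $\{p(e)\}$ are described, so
Theorem~\ref{thm-complete} does not apply. However, ordered divisible abelian
groups and real closed ordered fields admit quantifier
elimination~\cite[Sections~3.1 and~3.3]{Marker02}. Hence a satisfiable formula
has a rational solution in the linear case, and a real algebraic solution in the
polynomial case. A rational is named by a linear equation with integer
coefficients. A real algebraic number is named by an integer polynomial equation
and two linear inequalities that isolate the root. By
Corollary~\ref{cor-nameable}, DN and DNlog coincide in both domains.
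\end{example}

\section{Conclusion}\label{sec-conclusion}

In~\cite{PM09}, correctness and completeness of the logical criterion are proved
by separate constructions on valuations. Once a derivation step is read as an
image, the operational and logical definitions become the same pair of conditions
(N1) and (N2), and differ only in the sets on which (N1) is tested. This accounts
for both implications and for the hypothesis of the converse. The criterion
itself is unchanged.

\appendix

\section{Proof of the result in Section~\ref{sec-images}}

\subsection{Lemma~\ref{lem-image}}

Let $Q=\query{p(\tilde u)}{d}$. If the head of $r$ has a predicate symbol other
than $p$, there is no step and the image is empty. Otherwise let
$p(\tilde s)\leftarrow c\diamond q(\tilde t)$ be any fresh copy of $r$. Then
\begin{align*}
&\{q([\tilde t]_v)\mid\D\models_v\tilde s=\tilde u\land c\land d\}\\
&\qquad=\{q([\tilde t]_v)\mid\D\models_v c,\text{ and }
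[\tilde s]_v=[\tilde u]_w\text{ for some solution $w$ of $d$}\}
=r(\Set{Q})\;.
\end{align*}
For $\subseteq$ in the first equality, take $w:=v$. For $\supseteq$, use $w$ on
the variables of $Q$ and $v$ on all others; since the copy is fresh, this
valuation solves $\tilde s=\tilde u\land c\land d$ and gives $\tilde t$ the value
$[\tilde t]_v$. The second equality is the definition of the image. The first set
is non-empty exactly when the copy yields a step $Q\step Q_1$, and it is then
$\Set{Q_1}$.\qed

\section{Proof of the results in Section~\ref{sec-filters}}

\subsection{Lemma~\ref{lem-DN}}

By Lemma~\ref{lem-image} and~(\ref{eq-dict}), DN says that every described set
$S$ with $r(S)\neq\emptyset$ satisfies:
\begin{itemize}
\item[(i)] $r(S)\subseteq G$;
\item[(ii)] for every described $S'$ with $S\sqsubseteq S'$, we have
  $\pi(r(S))\subseteq\pi(r(S'))$, $r(S')\neq\emptyset$ and $r(S')\subseteq G$.
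\end{itemize}
In (ii), the second requirement follows from the first, and the third is (i) for
$S'$, so both can be deleted. What remains is trivially true when
$r(S)=\emptyset$, so the proviso on $S$ can be deleted too. Now (ii) is (N1) for
described sets. Finally, (N2) implies (i), and by~(\ref{eq-range}) it is the
instance of (i) in which $S$ is described by the head of $r$ with its
constraint.\qed

\subsection{Theorem~\ref{thm-loop}}

Let $S_0:=\Set{\query{H}{c}}$. By~(\ref{eq-range}), (\ref{eq-dict}) and the
hypothesis, $S_0\sqsubseteq r(S_0)\neq\emptyset$. If $S$ is described and
$S_0\sqsubseteq S$, then Lemma~\ref{lem-DN} gives
\[\emptyset\neq\pi(S_0)\subseteq\pi(r(S_0))\subseteq\pi(r(S))
\quad\text{and}\quad r(S)\subseteq G\;,\]
so again $S_0\sqsubseteq r(S)\neq\emptyset$. By Lemma~\ref{lem-image}, the query
$\query{H}{c}$, and every query $Q$ with $S_0\sqsubseteq\Set{Q}$, therefore has a
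step to a query $Q_1$ with $S_0\sqsubseteq\Set{Q_1}$. Repeat this, each time with
a copy of $r$ whose variables are all new.\qed

\subsection{Lemma~\ref{lem-DNlog}}

For a valuation $v$, put $a:=p([\tilde X]_v)$ and $b:=q([\tilde Y]_v)$. The
variables in $\tilde X,\tilde Y$ are distinct, so their values can be chosen
independently. By their definitions, the formulas
\[\exists_L\,c\;,\qquad\sat{\tilde X_{\tau(p)}}{\delta(p)}\;,\qquad
\sat{\tilde Y_{\tau(q)}}{\delta(q)}\]
are true under $v$ exactly when $a\to_r b$, $a\in G$ and $b\in G$ respectively.
In~(\ref{eq-log1}) and~(\ref{eq-log2}), no variable of $L$ is free in the
conclusion, so the premise $c$ may be replaced by $\exists_L\,c$.
Thus~(\ref{eq-log2}) is (N2). In~(\ref{eq-log1}), quantifying over
$\tilde X_{\tau(p)}$ means ranging over the points $a'$ with $\pi(a')=\pi(a)$,
and likewise for $\tilde Y_{\tau(q)}$ and $b$. So~(\ref{eq-log1}) says:
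\begin{equation}\label{eq-point}
\text{if $a\to_r b$, $\pi(a')=\pi(a)$ and $a'\in G$, then $a'\to_r b'$ for some
$b'$ with $\pi(b')=\pi(b)$.}
\end{equation}
The two conditions on $a'$ mean $\{a\}\sqsubseteq\{a'\}$, so~(\ref{eq-point}) is
(N1) for singletons.\qed

\subsection{Theorem~\ref{thm-correct} and Theorem~\ref{thm-complete}}

By Lemmas~\ref{lem-DN} and~\ref{lem-DNlog}, we only have to compare (N1) for
singletons with (N1) for described sets.

Assume (N1) for singletons, and let $S\sqsubseteq S'$. For each $a\in S$ there is
$a'\in S'\subseteq G$ with $\pi(a')=\pi(a)$. Then $\{a\}\sqsubseteq\{a'\}$, so
\[\pi(r(\{a\}))\subseteq\pi(r(\{a'\}))\subseteq\pi(r(S'))\;.\]
Taking the union over $a\in S$ gives $\pi(r(S))\subseteq\pi(r(S'))$. This proves
Theorem~\ref{thm-correct}.

Under the hypothesis of Theorem~\ref{thm-complete}, every singleton is a
described set, so (N1) for described sets includes (N1) for singletons.\qed

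\subsection{Corollary~\ref{cor-nameable}}

One direction is Theorem~\ref{thm-correct}. Suppose that $\Delta$ is DN but not
DNlog. Then (N2) holds by Lemma~\ref{lem-DN}, so~(\ref{eq-point}) fails for some
$a,b,a'$. As seen in the proof of Lemma~\ref{lem-DNlog}, this failure is
expressed by a first-order formula in the arguments of $a,b,a'$. By hypothesis,
we may choose all these arguments nameable. Conjoining variable-disjoint
constraints that name them, we obtain queries that describe $\{a\}$ and $\{a'\}$.
So (N1) fails for two described sets, contrary to Lemma~\ref{lem-DN}.\qed

\end{document}
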